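# A Short Proof of the Hardness of Mind Change Optimal Learning of Bayes Net Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Schulte, Luo and Greiner on the computational cost of learning Bayes net structure. Their fastest mind-change optimal learner must decide whether one pattern entails the observed dependencies with fewer edges than every other. We reduce unique exact cover by 3-sets to this problem using only a clique and one additional node. The correctness proof rests on the fact that the parents of a node d-separate it from its other predecessors. We recover the full theorem, including its upper bound, and observe that its NP-hardness conclusion does not need the assumption P = RP. For completeness, we also prove the companion results on mind changes and on independency data.

## 1. Introduction

Learning theory can single out a best method for a learning problem, and it is then natural to ask what that method costs to run. Schulte, Luo and Greiner [14] studied this question for Bayes net structure in Gold's model of identification in the limit [7]. Among the learners that minimize mind changes, they found that exactly one converges fastest. Given conditional dependencies, this learner looks for the patterns with the fewest edges that entail them, and it makes a conjecture only when there is no tie.

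The main technical result of their paper [14, Thm. 23] shows that this learner is hard to compute. The proof reduces unique exact cover by 3-sets to the learner's task, with a node for each set, a node for each element, and a root. It must exclude every unintended way of d-connecting the elements to the root. This takes ten intermediate statements, several graph transformations and a nested induction.

Our reduction has no element nodes. The dependency oracle forces the sets to form a clique, and it declares the root dependent on a set node whenever the conditioning set is not a cover. Only the neighbors of the root remain to be chosen. By considering the first non-neighbor in a topological order, we find that the neighbors include a separating set, and hence a cover. The same step shows that the cover determines the pattern.

**Paper Organization.** Section 2 collects definitions and standard facts. Section 3 derives the optimal learners. Section 4 gives the upper bound for both data types and the lower bound for independency data. Section 5 proves the main theorem. The correctness proof of its reduction uses no earlier result except Lemma 2 and the standard characterization of patterns.

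**Related Work.** The closest work is [14], from which we take the problems, the choice of exact cover, and the use of set nodes and a root. We know of no other proof of its main theorem. Bouckaert [2, Thm. 4.1] showed that finding an I-map with the fewest edges is NP-hard, and Chickering, Heckerman and Meek [4] proved hardness for the fewest parameters. Neither result concerns uniqueness. The idea that choosing predictors for a single variable encodes a covering problem appears in Davies and Russell [5] and Koivisto [10]. The scarcity of separating sets in nearly complete graphs is used for a different purpose in [8, Sec. 3.1.2].

We claim no new ideas in Sections 3 and 4, which condense arguments from [11, 14]. The one substantive change there replaces the Chickering–Meek theorem [3] by an elementary comparison of adjacencies and colliders, which also appears in Raskutti and Uhler [13].

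## 2. Preliminaries: Learners, Bayes Nets and Reductions

### 2.1. Identification and Mind Changes

Let $\mathcal L$ be a finite collection of finite sets, called **languages**. A **text** for $L$ is an infinite sequence that lists exactly the members of $L$, with repetitions and pauses allowed. A **data sequence** $\sigma$ is a finite initial segment of a text for some language in $\mathcal L$. A language is **consistent** with $\sigma$ if it contains all items listed in $\sigma$.

A **learner** assigns to each data sequence a language in $\mathcal L$ or the symbol ?. It **identifies $\mathcal L$ given $\sigma$** if, for each $L\in\mathcal L$, it converges to $L$ on every text for $L$ that extends $\sigma$. A **mind change** occurs when an output other than ? is followed by a different output.

**Definition 1.** *Let $\mathrm{MC}(\sigma)$ be the least $k$ such that some learner identifies $\mathcal L$ given $\sigma$ with at most $k$ mind changes after $\sigma$. A learner that does so for every $\sigma$ is **strongly mind-change optimal** (SMC-optimal). One learner is **uniformly faster** than another if it converges no later on every text for a language in $\mathcal L$, and earlier on at least one.*

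### 2.2. Bayes Nets: Separation and Patterns

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ variables, and write $\mathrm{pa}(Y)$ for the set of parents of $Y$. A **topological order** lists the nodes so that every edge points forward. Paths have distinct nodes and may traverse edges in either direction. An interior node of a path is a **collider** if both of its edges on the path point into it.

A set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$ **blocks** a path between $X$ and $Y$ if the path has

1. an interior non-collider in $\mathbf S$, or
2. a collider that is outside $\mathbf S$ and has no descendant in $\mathbf S$.

Otherwise the path is **open** given $\mathbf S$. The set $\mathbf S$ **d-separates** the distinct nodes $X$ and $Y$ if it blocks all paths between them. In particular, adjacent nodes are never d-separated. The **independency relation** $\mathcal I_G$ consists of the triples $\langle X,Y,\mathbf S\rangle$ for which d-separation holds. The **dependency relation** $\mathcal D_G$ consists of the remaining triples.

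An **unshielded collider** is a configuration $X\to Z\leftarrow Y$ with $X,Y$ nonadjacent. The **pattern** $\pi(G)$ is obtained by erasing the direction of each edge that lies in no unshielded collider. By a theorem of Verma and Pearl [16], $\mathcal D_G=\mathcal D_H$ if and only if $\pi(G)=\pi(H)$. We may therefore identify either relation with the pattern.

The following fact is standard [12].

**Lemma 2.** *If $X$ and $Y$ are nonadjacent and $X$ precedes $Y$ in a topological order, then $\mathrm{pa}(Y)$ d-separates them.*

**Proof.** Consider a path from $Y$ to $X$. If it begins $Y\leftarrow Z$, then $Z$ is an interior non-collider in $\mathrm{pa}(Y)$. Otherwise, follow the path as long as its edges point away from $Y$. The nodes reached come after $Y$, so none is $X$, and the last is a collider. This collider and its descendants come after $Y$, so they lie outside $\mathrm{pa}(Y)$. ∎

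### 2.3. Reductions and Exact Covers

As in [14], $\le_{\mathrm P}$ denotes polynomial-time many-one reducibility and $\le_{\mathrm{RP}}$ denotes randomized polynomial-time Turing reducibility. When the target is a function problem, $\le_{\mathrm P}$ means that the answer is read off from one function value. A problem is **NP-hard** if SAT can be decided in deterministic polynomial time with an oracle for it. The class $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ consists of the functions computable in polynomial time with an $\mathrm{NP}^{\mathrm{NP}}$ oracle.

**UEC3SET**

- **Instance** A set $U$ of size $3q$ and a collection $\mathcal C$ of $p$ three-element subsets of $U$.
- **Question** Does exactly one subcollection of $\mathcal C$ partition $U$?

A subcollection is a **cover** if its union is $U$, and an **exact cover** if it partitions $U$. A cover has at least $q$ members, and a pairwise disjoint subcollection has at most $q$. In either case, equality holds just for exact covers.

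**Proposition 3.** $\mathrm{SAT}\le_{\mathrm{RP}}\mathrm{UEC3SET}$, *and* UEC3SET *is* NP*-hard.*

**Proof.** Unique SAT asks whether a formula has exactly one satisfying assignment. SAT reduces to it by a randomized reduction [15], and the complement of SAT reduces to it by a many-one reduction [1]. A formula can be converted in polynomial time, by way of 3SAT, into a collection of 3-sets that has as many exact covers as the formula has satisfying assignments [9, proof of Thm. 3.4, and Thm. 3.8]. Composing these reductions gives both claims. ∎

The second claim removes the assumption P = RP below. It would do the same for the reductions in [14].

## 3. The Fastest Mind-Change Optimal Learners for Bayes Net Structure

Let $\mathcal L$ be the collection of all relations $\mathcal D_G$ over $\mathbf V$, or the collection of all relations $\mathcal I_G$. The **depth** of $L\in\mathcal L$ is the largest $d$ for which $\mathcal L$ contains a chain $L=L_0\subsetneq\dots\subsetneq L_d$.

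**Proposition 4.** *If $G$ has $e$ edges, then $\mathcal D_G$ has depth $\binom n2-e$ and $\mathcal I_G$ has depth $e$.*

**Proof.** Adding an edge keeps open paths open and, by Lemma 2, creates a new dependency. So we obtain chains of the stated lengths by adding the missing edges one at a time along a topological order, or by deleting the edges one at a time.

For the upper bounds, we show that $\mathcal D_G\subsetneq\mathcal D_H$ implies that $H$ has more edges than $G$. By Lemma 2, nodes adjacent in $G$ are adjacent in $H$. Suppose the adjacencies are the same, and consider a path $X-Z-Y$ with $X,Y$ nonadjacent. Some $\mathbf S$ d-separates $X$ and $Y$ in $H$, hence also in $G$. In both graphs, therefore, $Z$ is a collider on this path if and only if $Z\notin\mathbf S$. Thus $\pi(G)=\pi(H)$, which contradicts strict inclusion. ∎

Let $\Psi_{\mathrm{fast}}(\sigma)$ be the deepest language consistent with $\sigma$ if there is only one, and ? otherwise. By Proposition 4, this learner seeks the unique consistent pattern with the fewest edges on dependency data, and with the most edges on independency data.

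**Theorem 5** ([14, Cors. 11, 17, 19]). *For either data type, the optimal worst-case number of mind changes is $\binom n2$. The learner $\Psi_{\mathrm{fast}}$ is SMC-optimal and is uniformly faster than every other SMC-optimal learner.*

**Proof.** Let $d(\sigma)$ be the greatest depth of a language consistent with $\sigma$. Once the whole target language has appeared, all other consistent languages are proper supersets of it and have smaller depth. So $\Psi_{\mathrm{fast}}$ identifies $\mathcal L$. It abandons a conjecture only when the data contradict it, and then $d$ decreases. Since $d$ never increases, it makes at most $d(\sigma)$ mind changes after $\sigma$.

Conversely, let $\Psi$ identify $\mathcal L$ given $\sigma$, and take a chain $L_0\subsetneq\dots\subsetneq L_{d(\sigma)}$ with $L_0$ consistent with $\sigma$. Continue $\sigma$ with a text for $L_0$ until $\Psi$ outputs $L_0$, then with a text for $L_1$ until it outputs $L_1$, and so on. This forces $d(\sigma)$ mind changes, and one more if $\Psi(\sigma)\notin\{L_0,?\}$. Hence $\mathrm{MC}(\sigma)=d(\sigma)$, which is $\binom n2$ for the empty sequence, and $\Psi_{\mathrm{fast}}$ is SMC-optimal.

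Any deepest consistent language can serve as $L_0$. So an SMC-optimal $\Psi$ always outputs either $\Psi_{\mathrm{fast}}(\sigma)$ or ?, and never converges earlier than $\Psi_{\mathrm{fast}}$. If the two differ at $\sigma$, then $\Psi(\sigma)={?}$ while $\Psi_{\mathrm{fast}}(\sigma)$ is a language $L$. On a text for $L$ extending $\sigma$, only $\Psi_{\mathrm{fast}}$ has converged by the end of $\sigma$. ∎

## 4. Computational Complexity of the Fastest Learner: Upper Bounds and Independency Data

Following [14], we present the data by an **oracle** $O$ that answers "yes" or "?" to each triple $\langle X,Y,\mathbf S\rangle$. The oracle is part of the input and is given concisely, say as a Boolean circuit. Charging unit time per call does not affect the proofs.

A DAG $G$, or its pattern, is an **I-map** of a dependency oracle if $\mathcal D_G$ contains all triples answered "yes". It is an **I-cover** of an independency oracle if $\mathcal I_G$ contains all such triples.

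**Proposition 6.** *For either data type, the function that maps $(\mathbf V,O)$ to the output of $\Psi_{\mathrm{fast}}$ is in* $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$.

**Proof.** Say that a DAG *fits* if it is an I-map, respectively an I-cover. A complete DAG, respectively the empty DAG, always fits. Since d-separation is decidable in polynomial time [6], a single triple certifies that a given DAG does not fit. The following questions are therefore in $\mathrm{NP}^{\mathrm{NP}}$.

1. Is there a fitting DAG with $j$ edges whose adjacency matrix, read row by row, begins with the string $w$?
2. Are there two fitting DAGs with $j$ edges and different patterns?

Find the optimal $j$ by asking Question 1 with $w$ empty for each $j\le\binom n2$. If Question 2 has answer "yes" for this $j$, output ?. Otherwise use Question 1 to extend $w$ bit by bit to a full matrix, and output its pattern. ∎

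For independency data, the learner's task and its decision version are as follows.

**Unique Maximal I-cover**

- **Input** Variables $\mathbf V$ and an independency oracle $O$.
- **Output** The I-cover pattern with the most edges if there is only one, and ? otherwise.

**Unique I-cover**

- **Instance** Variables $\mathbf V$, an independency oracle $O$, and an integer $k$.
- **Question** Is the output above a pattern with at least $k$ edges?

**Theorem 7** (cf. [14, Thm. 21]).

1. Unique Maximal I-cover *belongs to* $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$.
2. SAT $\le_{\mathrm{RP}}$ UEC3SET $\le_{\mathrm P}$ Unique I-cover $\le_{\mathrm P}$ Unique Maximal I-cover, *and the last two problems are* NP*-hard.*

**Proof.** The last reduction just counts edges, so by Propositions 3 and 6 only the middle reduction remains. We use the one from [14]. Let $\mathbf V=\mathcal C\cup\{R\}$, where $R$ is a new node, and let $k=q$. The oracle answers "yes" just when $X,Y\in\mathcal C$ and either $\mathbf S=\emptyset$, or $\mathbf S=\{R\}$ and $X\cap Y\ne\emptyset$. For $\mathbf N\subseteq\mathcal C$, let $G_{\mathbf N}$ be the DAG whose edges are $X\to R$ for $X\in\mathbf N$.

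If $\mathbf N$ is pairwise disjoint, then $G_{\mathbf N}$ is an I-cover. Indeed, the only possible path between $X,Y\in\mathcal C$ is $X\to R\leftarrow Y$, which is blocked by $\emptyset$ and is absent when $X$ and $Y$ intersect.

Conversely, an I-cover has no edges within $\mathcal C$. Let $\mathbf N$ be the set of neighbors of $R$. For distinct $X,Y\in\mathbf N$, the path $X-R-Y$ is blocked by $\emptyset$, so $R$ is a collider on it. The path is then open given $\{R\}$, so $X\cap Y=\emptyset$. Hence the pattern is $\pi(G_{\mathbf N})$ with $\mathbf N$ pairwise disjoint.

The I-cover patterns with at least $q$ edges thus correspond bijectively to the exact covers, and each has exactly $q$ edges. ∎

## 5. Computational Complexity of the Fastest Learner: Dependency Data

We turn to the main theorem, which concerns the following two problems.

**Unique Minimal I-map**

- **Input** Variables $\mathbf V$ and a dependency oracle $O$.
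- **Output** The I-map pattern with the fewest edges if there is only one, and ? otherwise.

**Unique I-map**

- **Instance** Variables $\mathbf V$, a dependency oracle $O$, and an integer $k$.
- **Question** Is the output above a pattern with at most $k$ edges?

**Theorem 8** (cf. [14, Thm. 23]).

1. Unique Minimal I-map *belongs to* $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$.
2. SAT $\le_{\mathrm{RP}}$ UEC3SET $\le_{\mathrm P}$ Unique I-map $\le_{\mathrm P}$ Unique Minimal I-map, *and the last two problems are* NP*-hard.*

**Proof.** Part 1 is Proposition 6. In Part 2 the last reduction just counts edges, so by Proposition 3 it suffices to reduce UEC3SET to Unique I-map.

Let $(U,\mathcal C)$ be an instance with $|U|=3q$ and $|\mathcal C|=p$. We may assume that $\mathcal C$ is a cover, since otherwise we can output a fixed negative instance. With $R$ a new node, put

$$\mathbf V=\mathcal C\cup\{R\},\qquad k=\binom p2+q.$$

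A circuit for the following oracle can be built in polynomial time.

**Dependency Oracle**

**Input** A triple $\langle X,Y,\mathbf S\rangle$.

**Output**

1. If $X,Y\in\mathcal C$, answer "yes".
2. If $R\in\{X,Y\}$ and $\mathbf S$ is not a cover, answer "yes".
3. Otherwise answer "?".

For $\mathbf N\subseteq\mathcal C$, let $P_{\mathbf N}$ be the undirected graph on $\mathbf V$ in which $\mathcal C$ is a clique and $\mathbf N$ is the set of neighbors of $R$.

**Assertion 9.** *If $\mathbf N$ is a cover, then $P_{\mathbf N}$ is the pattern of an I-map.*

**Proof.** Orient the clique acyclically and direct all remaining edges into $R$. Every parent in this DAG lies in the clique, so there is no unshielded collider and the pattern is $P_{\mathbf N}$.

The dependencies of Clause 1 hold by adjacency. For Clause 2, let $C\in\mathcal C$ and suppose that $\mathbf S\subseteq\mathcal C\setminus\{C\}$ is not a cover. Then some $B\in\mathbf N$ lies outside $\mathbf S$. If $B=C$, then $R$ and $C$ are adjacent. Otherwise the path $R\leftarrow B-C$ is open given $\mathbf S$. ∎

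**Assertion 10.** *If a DAG $G$ is an I-map with at most $k$ edges, then $\pi(G)=P_{\mathbf N}$ for an exact cover $\mathbf N$.*

**Proof.** Let $\mathbf N$ be the set of neighbors of $R$. By Clause 1 and Lemma 2, $\mathcal C$ is a clique, so $|\mathbf N|\le q$. If $\mathbf N=\mathcal C$, then $\mathbf N$ is an exact cover and $G$ is complete, and we are done.

Otherwise fix a topological order. Let $X$ be the first node of $\mathcal C\setminus\mathbf N$, and let $Y$ be the later of $X$ and $R$. The parents of $R$ lie in $\mathbf N$. So do the parents of $X$, because they precede $X$ and differ from $R$. Thus $\mathrm{pa}(Y)\subseteq\mathbf N$.

By Lemma 2, $\mathrm{pa}(Y)$ d-separates $X$ and $R$, so by Clause 2 it is a cover. Hence

$$q\le|\mathrm{pa}(Y)|\le|\mathbf N|\le q,$$

and $\mathbf N=\mathrm{pa}(Y)$ is an exact cover.

Since $\mathcal C$ is a clique, an unshielded collider would have the form $R\to B\leftarrow Z$ with $B\in\mathbf N$ and $Z\in\mathcal C\setminus\mathbf N$. Then $B$ would come after both $R$ and $X$, hence after $Y$. This is impossible because $B$ is a parent of $Y$. So $\pi(G)=P_{\mathbf N}$. ∎

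By the two assertions, $\mathbf N\mapsto P_{\mathbf N}$ is a bijection from the exact covers to the I-map patterns with at most $k$ edges. Each of these patterns has exactly $k$ edges. So $(\mathbf V,O,k)$ is a positive instance of Unique I-map if and only if there is exactly one exact cover. This proves Theorem 8. ∎

**Example 11.** Let $U=\{1,\dots,6\}$, and let $\mathcal C$ consist of $A=\{1,2,3\}$, $B=\{4,5,6\}$ and $C=\{3,4,5\}$. Then $k=5$, and the oracle asserts every dependency except that of $R$ and $C$ given $\{A,B\}$. The learner outputs the complete undirected graph with the edge $R-C$ removed. The neighbors of $R$ form the unique exact cover $\{A,B\}$.

**Remark.** The reduction in [14] has edge bound $3p+q$, so its target graphs are sparse, whereas ours are dense. Sparsity is not part of the theorem, and our proof does not establish hardness under that additional restriction.

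## 6. Conclusion

This paper gave a short proof of the complexity bounds of Schulte, Luo and Greiner for the fastest mind-change optimal learner from dependency data. Forcing all variables but one into a clique removes the need to analyze competing d-connecting paths. One parent set then supplies both the exact cover and the uniqueness of the corresponding pattern. In particular, the learner's task is NP-hard even when the only unknown adjacencies are those of a single variable.
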